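# Where does cross-validation put the wide column? Limits and efficiency of the leave-p-out estimator of the proportion of null hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Celisse and Robin estimate the proportion $\pi_0$ of true null hypotheses by the height of the single wide column of a histogram selected by cross-validation. Existing theory keeps the collection of histograms fixed as the number $m$ of tests grows. We determine what the procedure does when it is free to refine its grid.

The wide column converges to the plateau of the p-value density $g$ that has the largest mass. If this is the plateau at height $\pi_0$ and $g$ is U-shaped with $g'\in L^2$, the estimator is asymptotically efficient if and only if $g$ leaves the plateau faster than quadratically. It is then never $\sqrt m$-consistent when $g$ is $C^2$. A logarithmic bound on the grid size restores efficiency for every polynomial order of contact.

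Without a plateau, the column goes to a maximiser of $g^2/|g'|$ when $g$ is $C^1$, and of $g^{3/2}/|g'|$ for a class of unbounded densities. In particular, the estimator is inconsistent for one-sided Gaussian tests.

## Introduction

The procedure of Benjamini and Hochberg [1] gains power when its level is divided by a good estimate of $\pi_0$. The classical estimate [12, 14] is the average height of the p-value histogram on a window $[\lambda,1]$ chosen by the user. Celisse and Robin [4] let the data choose both ends of the window. They consider histograms on a regular grid of $N\le N_{\max}$ cells, in which one run of cells is merged into a wide column. They select one by leave-$p$-out cross-validation (LPO) and report the height of its wide column.

This estimator has been analysed for fixed $N_{\max}$, when $g=\pi_0$ on an interval. Consistency is studied in [4]. Nguyen and Matias [10] obtained $\sqrt m$-consistency under a monotonicity assumption. They also computed the efficiency bound, knew of no estimator attaining it, and left the limit law of the LPO estimator open.

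With $N_{\max}$ fixed, however, it is this bound that limits the resolution for large $m$. The method was meant to be free of tuning, and its simulations use $N_{\max}=100$ for $m=1000$, well above the usual order $m^{1/3}$ for a number of bins. Moreover, nothing in the criterion asks the wide column to be low. We therefore ask where it goes when $N_{\max}\to\infty$, and what its height estimates.

The answer rests on a simple balance. Merging cells saves variance in proportion to their *mass*, and costs the squared variation of $g$ over them. This gives a first-order expansion of the estimator, an exact condition for efficiency, and explicit wrong limits.

The selection of the grid is an extension of classical results on regular histograms [7, 11, 13]; see [2] for the risk of LPO density estimators. Those results do not locate the wide column, whose contribution to the risk may be negligible. For densities without a plateau we use an argument of Erdős–Rényi type [6]. The length that we find there is the detection limit for a slope obtained by Dümbgen and Walther [5]. Gao and Roquain [8] recently studied a different rule, which minimises the height over windows, and our negative results do not concern it.

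Section 1 describes the estimator and rewrites its criterion. Section 2 contains the asymptotic results and their consequence for the plug-in multiple testing procedure. Section 3 treats examples and compares the predicted biases with the simulations of [4]. One technical proof is deferred to the Appendix.

## 1 The estimator and its criterion

### 1.1 Mixture model

The p-values $P_1,\dots,P_m$ are i.i.d. with density $g=\pi_0+(1-\pi_0)f_1$ on $[0,1]$. We write $G$ for their law and $\widehat G$ for the empirical measure. Throughout, we assume:

**(H)** $0<\pi_0<1$. The density $f_1$ is continuous on $(0,1)$, has infimum $0$, and belongs to $L^q$ for every $q<\infty$.

A *plateau* is a maximal nondegenerate interval on which $g$ is constant. Let $\tau$ be the largest $G$-mass of a plateau, with $\tau=0$ if there is none. By (H), $\tau<1$. Convergence of intervals means convergence of their endpoints.

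### 1.2 The leave-$p$-out estimator

Divide $[0,1]$ into $N$ equal cells. A *grid interval* $J$ is a nonempty union of consecutive cells. The partition $\omega=(N,J)$ consists of $J$ and the remaining cells. We allow $1\le N\le N_{\max}$, where
$$N_{\max}\to\infty,\qquad N_{\max}\le m .$$

Let $S_1$ be the sum of the column heights of the histogram on $\omega$, and $S_2$ its squared $L^2$ norm. The LPO risk estimator [3, 4] is
$$\widehat R_p(\omega)=\frac{m-p+1}{(m-1)(m-p)}\,C(\omega),\qquad C(\omega)=\kappa S_1-mS_2,\qquad \kappa=\frac{2m-p}{m-p+1}.\tag{1}$$
It estimates the quadratic risk of the histogram minus $\|g\|_2^2$. We cover two choices of $p$.

- **(P1)** $p$ is deterministic and $p/m\to\rho\in[0,1)$. We set $\nu=1/(1-\rho)$.
- **(P2)** As in [4], $p=\widehat p(\omega)\in\{1,\dots,m-1\}$ minimises the mean square error of $\widehat R_p(\omega)$, computed with the empirical column probabilities in place of the true ones. We set $\nu=1$, and $C,\kappa$ then refer to $p=1$.

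In both cases $\kappa\to1+\nu$. Let $\widehat\omega=(\widehat N,\widehat J)$ minimise the LPO risk estimator, with ties broken arbitrarily. The estimator is
$$\widehat\pi_0=\widehat G(\widehat J)/|\widehat J| .$$
We denote the midpoint of $\widehat J$ by $\widehat x$.

### 1.3 The gain of a wide column

Fix $N$. Let $g_k$ and $h_k$ be the true and empirical average densities on cell $k$, and $g_J,h_J$ those on $J$. Let $H_N=\max_kh_k$. Let $g^{(N)}$ be the step function with values $g_k$, and $b_N=\|g-g^{(N)}\|_2^2$. By (H), $b_N>0$ and $b_N\to0$. For $a\in\mathbb R$, put
$$W_a(J)=\sum_{k\in J}\Big[\kappa h_k-\frac mN(h_k-a)^2\Big],\qquad D_a(J)=\frac mN\sum_{k\in J}(g_k-a)^2 .$$
Both are additive in $J$. Set $W(J)=\max_aW_a(J)=W_{h_J}(J)$ and $D(J)=\min_aD_a(J)$. If $C_N$ is the criterion of the regular partition, then
$$C(N,J)=C_N-W(J)+\kappa h_J .\tag{2}$$

For an arbitrary interval $J$, define
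$$V(J)=\min_a\int_J(g-a)^2=\frac1{2|J|}\iint_{J^2}(g(x)-g(y))^2\,dx\,dy .$$
This is continuous in the endpoints and nondecreasing for inclusion. For grid intervals, and for intervals on which $g$ is $C^1$, we have respectively
$$mV(J)-mb_N\le D(J)\le mV(J),\qquad\quad \frac{|J|^3}{12}\inf_Jg'^2\le V(J)\le\frac{|J|^3}{12}\sup_Jg'^2 .\tag{3}$$

## 2 Asymptotic results

Limits of random quantities are in probability, and "w.h.p." means with probability tending to one. The letters $c,K$ denote positive constants that may change from line to line.

### 2.1 Approximation of the criterion

The first lemma shows that the adaptive choice of $p$ barely perturbs $C$.

**Lemma 2.1.** *Let $\delta\in(0,1)$. If $\omega=(N,J)$ satisfies $\widehat G(J)\le1-\delta$ and $200H_N/\delta^2\le N\le N_{\max}$, then*
$$C(\widehat\omega)\le C(\omega)+30H_N/\delta^2 .$$

*Proof.* Only (P2) needs an argument. Let $\mathcal K(x,y)=1/|I|$ if $x,y$ lie in the same column $I$, and $0$ otherwise. Let $A$ be the average of the $\mathcal K(P_i,P_i)$, and $U$ the average of the $\mathcal K(P_i,P_j)$ over $i\ne j$. Then (1) reads
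$$\widehat R_p=-U+\frac{B}{m-p},\qquad B=A-U=\frac{m(S_1-S_2)}{m-1}\in[0,N].$$
In particular, $\widehat R_p$ is nondecreasing in $p$ for every partition.

The statistic $\widehat R_0=-U+B/m$ is unbiased, and $\widehat R_p=\widehat R_0+yB/m$ with $y=p/(m-p)$. The mean square error is thus quadratic in $y$, with minimiser
$$y^*=\frac{m\operatorname{Cov}(U,B)-\operatorname{Var}B}{\mathbb EB^2}\le\frac{m\operatorname{sd}(U)\operatorname{sd}(B)}{(\mathbb EB)^2}.$$
The moments are computed under the fitted histogram, whose height is at most $H=H_N$. Hoeffding's variance formula gives
$$\operatorname{Var}U\le\frac{4(m-2)H^2+2NH^2}{m(m-1)}\le\frac{6H^2}m .$$
Also $\operatorname{Var}A\le N^2/m$, so $\operatorname{sd}(B)\le2N/\sqrt m$. Finally, $\mathbb EB\ge N\delta-H\ge N\delta/2$.

Hence $y^*\le20H/(\delta^2N)$, and so $\widehat p(\omega)-1\le20mH/(\delta^2N)\le m/10$. As $m\ge200$,
$$m\big(\widehat R_{\widehat p}(\omega)-\widehat R_1(\omega)\big)=\frac{mB(\widehat p-1)}{(m-\widehat p)(m-1)}\le\frac{30H}{\delta^2}.$$
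We conclude from $\widehat R_1(\widehat\omega)\le\widehat R_{\widehat p(\widehat\omega)}(\widehat\omega)\le\widehat R_{\widehat p(\omega)}(\omega)$ and $C=(m-1)^2\widehat R_1/m$. ∎

The second lemma is proved in the Appendix. Its uniformity in $N$ is what allows us to handle the random grid.

**Lemma 2.2.** *Fix $\varepsilon\in(0,1/2)$ and a sequence $n_m\to\infty$. There are a deterministic sequence $\eta_m\to0$ and random variables $Z_m$ such that, w.h.p., the following hold for all $n_m\le N\le m$, all grid intervals $J$ and all $a\in\mathbb R$:*
$$H_N\le KN^\varepsilon,\qquad|\widehat G(J)-G(J)|\le N^\varepsilon\sqrt{|J|/m},\tag{4}$$
$$|W_a(J)-\nu NG(J)+D_a(J)|\le\eta_m\big(NG(J)+D_a(J)\big)+KN^\varepsilon,\tag{5}$$
$$|C_N-Z_m-mb_N-\nu N|\le\eta_m(mb_N+N)+Km^\varepsilon .\tag{6}$$

### 2.2 The selected plateau and the selected grid

Put $F(N)=mb_N+\nu(1-\tau)N$. The notation $g'\in L^2$ means that $g$ is absolutely continuous with square-integrable derivative. In that case we set
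$$N_m=\min\Big\{N_{\max},\Big(\frac{m\|g'\|_2^2}{6\nu(1-\tau)}\Big)^{1/3}\Big\},\qquad u_m=\sqrt{\frac{\nu\pi_0N_m}{m}} .$$

**Theorem 2.1.**

1. *$\widehat N\to\infty$ and $\widehat N/m\to0$. For every $\varepsilon>0$, w.h.p.,*
$$F(\widehat N)\le(1+o(1))\min_{N\le N_{\max}}F(N)+Km^\varepsilon .\tag{7}$$
*If $g'\in L^2$, then $\widehat N/N_m\to1$.*
2. *If $\tau=0$, then $|\widehat J|\to0$. If $\tau>0$, the distance from $\widehat J$ to the set of plateaus of mass $\tau$ tends to $0$. If there is only one such plateau, $\widehat\pi_0$ converges to its height.*

*Proof.* For a fixed partition, $C(\omega)/m$ tends to minus the squared norm of the projection of $g$ on $\omega$. Given $n$, choose a large fixed $N'$ with $b_{N'}<\min_{N\le n}b_N$. Since $\max_kg_k\le\|g\|_2\sqrt{N'}$, Lemma 2.1 applies w.h.p. to the regular partition with $N'$ cells. It shows that $\widehat N>n$ w.h.p. Thus $\widehat N\to\infty$.

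From now on we use Lemma 2.2 with $n_m$ growing so slowly that it covers $\widehat N$ w.h.p., as well as the deterministic grids used for comparison. By (2) and (4)–(6),
$$C(N,J)-Z_m=(1+o(1))\big(mb_N+D(J)\big)+\nu N\big(1-G(J)+o(1)\big)+O(m^\varepsilon).\tag{8}$$

Let $J_N$ be the largest grid interval inside a given plateau of mass $\tau$, or a single cell if $\tau=0$. Then $D(J_N)=0$ and $G(J_N)\to\tau$. We have $\min F=o(m)$, so the minimiser of $F$ diverges. Applying Lemma 2.1 to $(N,J_N)$ at this minimiser gives
$$C(\widehat\omega)-Z_m\le(1+o(1))\min F+O(m^\varepsilon)=o(m).$$
By (3) and (8), $V(\widehat J)\to0$. The function $V$ vanishes only on points and on subintervals of plateaus. By compactness, $\widehat J$ approaches this zero set, and $G(\widehat J)\le\tau+o(1)$. Returning to (8) proves (7), which implies $\widehat N=o(m)$.

If $g'\in L^2$, then $N^2b_N\to\|g'\|_2^2/12$ [7]. (This is immediate for $C^1$ functions, and extends by density since $N\|g-g^{(N)}\|_2\le\|g'\|_2$.) The function $m\|g'\|_2^2/(12N^2)+\nu(1-\tau)N$ is minimised on $(0,N_{\max}]$ at $N_m$, and is at least $cm^{1/3}$. Hence (7) yields $\widehat N/N_m\to1$.

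Finally, Lemma 2.1 and (2) show that w.h.p., on the grid $\widehat N$,
$$W(\widehat J)\ge W(J)-KH_{\widehat N}\qquad\text{whenever }G(J)\le(1+\tau)/2 .\tag{9}$$
Taking $J=J_{\widehat N}$ and using (5) gives $G(\widehat J)\ge\tau-o(1)$. This locates $\widehat J$. The convergence of $\widehat\pi_0$ follows from the Glivenko–Cantelli theorem. ∎

### 2.3 Bias and efficiency of $\widehat\pi_0$

We now consider the situation for which the estimator was designed.

**(U)** The zero set of $f_1$ is $\Lambda=[\lambda^*,\mu^*]$, with $0<\lambda^*<\mu^*\le1$. The function $f_1$ is nonincreasing to the left of $\Lambda$ and nondecreasing to its right. Moreover, $\Lambda$ is the only plateau of mass $\tau$.

The last requirement is automatic if the monotonicity is strict. The oracle estimator $\widetilde\pi_0=\widehat G(\Lambda)/|\Lambda|$ satisfies
$$\sqrt m(\widetilde\pi_0-\pi_0)\Rightarrow\mathcal N(0,\sigma^2),\qquad\sigma^2=\pi_0\big(|\Lambda|^{-1}-\pi_0\big).$$
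We call $\widehat\pi_0$ *efficient* at $g$ if $\sqrt m(\widehat\pi_0-\widetilde\pi_0)\to0$. For $\mu^*=1$, this is the characterisation of semiparametric efficiency in [10, Corollary 1]. Put
$$e=g-\pi_0,\qquad M(u)=\int e\,\mathbf 1\{e\le u\},\qquad\widehat u=\sqrt{\nu\pi_0\widehat N/m}.$$

**Theorem 2.2.** *Under (U), for every $\delta\in(0,1)$, w.h.p.,*
$$(1-\delta)M\big((1-\delta)\widehat u\big)-\frac\delta{\sqrt m}\ \le\ |\Lambda|(\widehat\pi_0-\widetilde\pi_0)\ \le\ (1+\delta)M\big((1+\delta)\widehat u\big)+\frac\delta{\sqrt m}.$$

*Proof.* Write $N=\widehat N$, $u=\widehat u$, $a=\widehat\pi_0$ and $e_k=g_k-\pi_0$. By Theorem 2.1, $\widehat J\to\Lambda$ and $u\to0$. Note that $m/N=\nu\pi_0/u^2$ and $W(\widehat J)=W_a(\widehat J)$.

*Step 1: the height.* By (9) with $J=J_N$, and by (5),
$$(\nu\tau-o(1))N\le W_a(\widehat J)\le(\nu\tau+o(1))N-(1-o(1))D_a(\widehat J).$$
Thus $D_a(\widehat J)=o(N)$. At least $N|\Lambda|/2$ cells of $\widehat J$ have $g_k=\pi_0$, so $a-\pi_0=o(u)$.

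*Step 2: the endpoints.* Let $J_\pm$ be the union of the cells with $e_k\le(1\pm\delta)u$. By (U), these are grid intervals tending to $\Lambda$. Since $W\ge W_a$, inequality (9) remains true with $W_a$ on both sides.

Let $B$ be one of the at most two components of $\widehat J\setminus J_+$. Comparing $\widehat J$ with $\widehat J\setminus B$ gives $W_a(B)\ge-KN^\varepsilon$. On $B$ we have $g_k-a=(1+o(1))e_k$, and
$$\frac{\nu g_k}{(m/N)e_k^2}=\frac{u^2(\pi_0+e_k)}{\pi_0e_k^2}\le\frac1{(1+\delta)^2}+\frac u{\pi_0}.$$
So (5) gives $W_a(B)\le-cD_a(B)+KN^\varepsilon$, whence $D_a(B)\le KN^\varepsilon$. On the other hand,
$$D_a(B)\ge c\sum_{k\in B}(e_k/u)^2\ge c\sum_{k\in B}e_k/u .$$
Therefore $\int_Be\le KuN^{\varepsilon-1}$.

Now let $B$ be a component of $J_-\setminus\widehat J$. Comparing $\widehat J$ with $\widehat J\cup B$ gives $W_a(B)\le KN^\varepsilon$. Here $D_a(B)\le(1-\delta+o(1))^2\nu\pi_0N|B|$, while $G(B)\ge\pi_0|B|$. By (5), $N|B|\le KN^\varepsilon$, and again $\int_Be\le KuN^{\varepsilon-1}$.

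Since $\varepsilon<1/2$, we have $uN^{\varepsilon-1}=o(m^{-1/2})$. We have proved that
$$\int_{J_-}e-o(m^{-1/2})\le\int_{\widehat J}e\le\int_{J_+}e+o(m^{-1/2}).$$

*Step 3: conclusion.* Let $v=(1\pm\delta)u$. At most two cells meet both $\{e\le v\}$ and $\{e>v\}$. Each of them contributes between $0$ and $v/N$ to $\int_{J_\pm}e$, and likewise to $M(v)$. Every other cell contributes equally to the two quantities. Their difference is thus at most $2v/N=o(m^{-1/2})$.

It remains to write
$$\widehat\pi_0-\pi_0=\frac1{|\widehat J|}\int_{\widehat J}e+\frac{(\widehat G-G)(\widehat J)}{|\widehat J|}.$$
Since $\widehat J\to\Lambda$, asymptotic equicontinuity of the empirical process shows that the last term is $\widetilde\pi_0-\pi_0+o_P(m^{-1/2})$. ∎

Let $d(x)$ be the distance from $x$ to $\Lambda$, and $n_\Lambda\in\{1,2\}$ the number of endpoints of $\Lambda$ in $(0,1)$.

**Corollary 2.1.** *Assume (U). All conditions on $e$ below refer to $d(x)\downarrow0$.*

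1. *Let $g'\in L^2$ and $N_{\max}\ge cm^{1/3}$. Then $\widehat\pi_0$ is efficient if and only if $e/d^2\to\infty$. It is $\sqrt m$-consistent if and only if $\liminf e/d^2>0$.*
2. *If $g'\in L^2$ and $e\sim c_0d^\beta$ with $c_0,\beta>0$, then*
$$\widehat\pi_0=\widetilde\pi_0+(1+o_P(1))\frac{n_\Lambda\,u_m^{1+1/\beta}}{(\beta+1)\,c_0^{1/\beta}\,|\Lambda|}+o_P(m^{-1/2}).\tag{10}$$
3. *If $e\ge cd^\beta$ for some $\beta>0$ and $N_{\max}=o(m^{1/(\beta+1)})$, then $\widehat\pi_0$ is efficient. The choice $N_{\max}=\lceil\log m\rceil$ works for every $\beta$.*

*Proof.* In part 1, $\widehat u/u_m\to1$ and $u_m\asymp m^{-1/3}$. By Theorem 2.2 and the monotonicity of $M$, efficiency is equivalent to $M(u)=o(u^{3/2})$ as $u\downarrow0$. In the same way, $\sqrt m$-consistency is equivalent to $M(u)=O(u^{3/2})$. With $l(u)=|\{0<e\le u\}|$, we have
$$M(u)\le u\,l(u),\qquad l(u)\le\sum_{i\ge0}\frac{2^{i+1}}u\,M(2^{-i}u).$$
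The two conditions therefore read $l(u)=o(\sqrt u)$ and $l(u)=O(\sqrt u)$. Inverting the monotone function $e$ on each side of $\Lambda$ gives part 1.

In part 2, $M(u)\sim n_\Lambda c_0^{-1/\beta}u^{1+1/\beta}/(\beta+1)$. In part 3, $M(u)\le Ku^{1+1/\beta}$, so that $mM(2\widehat u)^2\le K(N_{\max}^{\beta+1}/m)^{1/\beta}\to0$. ∎

*Remark.* If $N_{\max}/m^{1/3}\to\infty$, formula (10) has a transition at $\beta=2$.

- For $\beta<2$, $\sqrt m(\widehat\pi_0-\pi_0)\Rightarrow\mathcal N(0,\sigma^2)$.
- For $\beta=2$, the limit is normal with variance $\sigma^2$ and mean $\dfrac{n_\Lambda}{3|\Lambda|\sqrt{c_0}}\Big(\dfrac{\nu^2\pi_0^3\|g'\|_2^2}{6(1-\tau)}\Big)^{1/4}$.
- For $\beta>2$, $m^{(\beta+1)/(3\beta)}(\widehat\pi_0-\pi_0)$ tends to a positive constant.

### 2.4 Smooth densities without a plateau

When the slope of $g$ never vanishes, the wide column sits where the noise happens to hide that slope. Among such places, the criterion prefers the one with the largest mass. Put
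$$\ell_m=\Big(\frac{\log m}m\Big)^{1/3},\qquad L(x)=\Big(\frac{8g(x)}{g'(x)^2}\Big)^{1/3}\in(0,\infty],$$
so that $gL=2(g^2/|g'|)^{2/3}$. The length $L(x)\ell_m$ is the one in [5, Example 1A].

**Theorem 2.3.** *Let $g\in C^1[0,1]$ have no plateau, and let $N_{\max}\ge cm^{1/3}$. Then*
$$\frac{|g'(\widehat x)|}{g(\widehat x)^2}\to\min_{[0,1]}\frac{|g'|}{g^2},\qquad\widehat\pi_0-g(\widehat x)\to0 .$$
*If $g'$ has no zero, then also $|\widehat J|/(L(\widehat x)\ell_m)\to1$.*

*Proof.* By Theorem 2.1, $|\widehat J|\to0$ and w.h.p. $\widehat N$ lies in $\mathcal N=[N_m/2,2N_m]$, where $N_m\asymp m^{1/3}$. By (4), $\max_k|h_k-g_k|\to0$ uniformly over $N\in\mathcal N$. This proves $\widehat\pi_0-g(\widehat x)\to0$. It also shows that the error in (9) is $O(1)$, and that
$$W(J)=(\kappa+o(1))NG(J)-Q(J),\qquad Q(J)=\frac mN\sum_{k\in J}(h_k-h_J)^2 .\tag{11}$$

*Step 1: some blocks look flat.* Fix $x$ and $0<w<L(x)$. For small $\delta>0$, the set $O=[x-\delta,x+\delta]\cap[0,1]$ satisfies
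$$\gamma:=\frac{w^3\sup_Og'^2}{24\inf_Og}<\frac13 .$$
For $N\in\mathcal N$, the set $O$ contains $m^{1/3-o(1)}$ disjoint blocks of $j=\lfloor wN\ell_m\rfloor\asymp(\log m)^{1/3}$ cells. On such a block $J$, put
$$\theta_k=\sqrt{m/N}\,(g_k-g_J),\qquad\xi_k=\sqrt{m/N}\,(h_k-g_k).$$
Then $|\theta_k|\le Kj$. By (3), $\sum_k\theta_k^2/(2g_k)\le\gamma\log m$.

Replace the cell counts by independent Poisson variables with the same means. These means are of order $m^{2/3}$, so Stirling's formula gives
$$\mathbb P(|\xi_k+\theta_k|\le\delta)\ge c\exp\Big(-\frac{(|\theta_k|+\delta)^2}{2g_k}\Big).$$
All $j$ events occur with probability at least $\exp(-\gamma\log m-Kj^2)=m^{-\gamma-o(1)}$, and then $Q(J)\le\delta^2j$. The probability that no block has this property is at most $\exp(-m^{1/3-\gamma-o(1)})$. Conditioning on a total count of $m$ multiplies this bound by $O(\sqrt m)$. Hence, w.h.p., such a block exists for every $N\in\mathcal N$.

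Now apply (9) and (11). Since $x$, $w$ and $\delta$ are arbitrary,
$$W(\widehat J)\ge\kappa\Gamma\widehat N\ell_m\quad\text{w.h.p., for every }0<\Gamma<\sup gL .\tag{12}$$
In particular, $|\widehat J|\ge c\ell_m$ and $Q(\widehat J)\le K\widehat N|\widehat J|$.

*Step 2: longer blocks do not.* Fix $\delta>0$ and work on the event $\{|g'(\widehat x)|\ge\delta\}$. For an interval $J$ with midpoint $x_J$, let
$$\varphi_J(x)=\sqrt{12}\,|J|^{-3/2}(x-x_J)\mathbf 1_J(x),$$
which has unit norm. If $J$ consists of $j$ cells, let $\varphi_{N,J}$ be the cellwise average of $\varphi_J$. It is nondecreasing on $J$, has integral $0$, and has squared norm $1-j^{-2}$. Write $\mathbb G(\varphi)=\sqrt m\int\varphi\,d(\widehat G-G)$.

The Cauchy–Schwarz inequality gives $\sqrt m\,|\int\varphi_{N,J}\,d\widehat G|\le\sqrt{Q(J)}$. If $g'$ has constant sign on $J$, then $\pm g(x)-x\inf_J|g'|$ is nondecreasing there, so its integral against $\varphi_{N,J}$ is nonnegative. Consequently,
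$$(1-j^{-2})\inf_J|g'|\,\sqrt{m|J|^3/12}\ \le\ |\mathbb G(\varphi_{N,J})|+\sqrt{Q(J)} .\tag{13}$$

We use the following consequence of Bernstein's inequality. For a deterministic family of $n\le m^K$ functions bounded by $Km^{1/6}$, w.h.p. every member satisfies
$$|\mathbb G(\varphi)|\le\Big(2(\log n+\log\log m)\int\varphi^2g\Big)^{1/2}+o(1).\tag{14}$$
Apply this first to all the $\varphi_{N,J}$ with $N\in\mathcal N$. For $J=\widehat J$, inequality (13) becomes $cj^{3/2}\le K\sqrt{\log m}+K\sqrt j$. Hence $|\widehat J|\le K\ell_m$ and $Q(\widehat J)=o(\log m)$.

To obtain the constant, consider the grid intervals with $c\ell_m\le|J|\le K\ell_m$. Round their endpoints to multiples of $1/\lceil m^{1/3}\rceil$, and call the result $J'$. There are only $m^{1/3+o(1)}$ intervals $J'$, and $\|\varphi_{N,J}-\varphi_{J'}\|_2\to0$ uniformly. Applying (14) to the $\varphi_{J'}$, and separately to the differences, gives
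$$|\mathbb G(\varphi_{N,J})|^2\le\big(\tfrac23g(x_J)+o(1)\big)\log m .$$
Now (13) yields $|\widehat J|\le(L(\widehat x)+o(1))\ell_m$.

*Step 3: conclusion.* On $\{|g'(\widehat x)|\ge\delta\}$, (11) and (12) imply that w.h.p.
$$\Gamma-o(1)\le g(\widehat x)|\widehat J|/\ell_m\le g(\widehat x)L(\widehat x)+o(1).$$
If $g'$ has a zero, $\Gamma$ may be arbitrarily large, so this event has vanishing probability for every $\delta$. Otherwise, take $\delta=\min|g'|$ and let $\Gamma\uparrow\max gL$. ∎

### 2.5 Decreasing densities

We treat two further cases in which $f_1$ vanishes only at $1$. The first gives the exact error when the estimator is consistent. In the second, a singularity at $0$ forces a much finer grid, and the exponent $2$ of Theorem 2.3 becomes $3/2$.

**Theorem 2.4.** *Let $g$ be $C^1$ on $(0,1)$, with $g'<0$.*

1. *Suppose that $g\in C^1[0,1]$, $g'(0)<0$, and $-g'(x)\sim c_0\beta(1-x)^{\beta-1}$ as $x\to1$, with $c_0>0$ and $\beta>1$. If $N_{\max}\ge cm^{1/3}$, then*
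$$(\widehat\pi_0-\pi_0)/u_m\to1/\beta .$$
2. *Suppose that $\liminf_{x\to0}x|g'(x)|>0$, and that $\psi=g^{3/2}/|g'|$ tends to $0$ at both ends of $(0,1)$. If $N_{\max}\ge m^{1/3+\eta}$ for some $\eta>0$, then*
$$\psi(\widehat x)\to\max\psi,\qquad\widehat\pi_0-g(\widehat x)\to0 .$$

*Proof.* Write $N=\widehat N$ and $t=\nu N/m\to0$. Let $J^\circ$ be $\widehat J$ without its two end cells. On cell $k$, monotonicity gives
$$(g-a)^2\le(g_{k-1}-a)_+^2+(a-g_{k+1})_+^2 .$$
Hence $D(\widehat J)\ge mV(J^\circ)$. Each cell has mass $O(N^{\varepsilon-1})$ by Hölder's inequality.

Let $I$ be an interval with $2/N\le|I|=o(1)$. Apply (9) to the largest grid interval inside $I$. By (3) and (5),
$$(1+o(1))\,tG(J^\circ)-(1+o(1))V(J^\circ)\ \ge\ (1+o(1))\,tG(I)-(1+o(1))V(I)-KN^\varepsilon/m .\tag{15}$$

*Part 1.* Here $N\asymp m^{1/3}$. Put $r=t^{1/(2\beta)}$, so that $mtr\asymp Nr\asymp N^{1-1/\beta}$, and choose $2\varepsilon<1-1/\beta$. For $I=1-r[y,y+w]$ we have, locally uniformly in $(y,w)$,
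$$\frac{tG(I)-V(I)}{tr}\to\pi_0w-\frac{c_0^2}{2w}\iint_{[0,w]^2}\big((y+s)^\beta-(y+s')^\beta\big)^2\,ds\,ds' .$$
This limit is strictly decreasing in $y\ge0$. At $y=0$ it equals
$$\pi_0w-\frac{c_0^2\beta^2\,w^{2\beta+1}}{(2\beta+1)(\beta+1)^2}.$$
Its unique maximiser is therefore $(0,w^*)$, where $c_0(w^*)^\beta=(\beta+1)\sqrt{\pi_0}/\beta$, and the maximum is positive. Use the corresponding $I$ in (15).

Write $J^\circ=1-r[y,y+w]$. We have $|g'(x)|\ge c(1-x)^{\beta-1}$ on $[0,1]$. Applying (3) to the left half of $J^\circ$, we deduce from (15) that
$$Kw-c\,w^3(y+w/2)^{2\beta-2}\ge c .$$
Thus $(y,w)$ stays in a compact subset of $[0,\infty)\times(0,\infty)$, and (15) forces $(y,w)\to(0,w^*)$.

Since $1/N=o(r)$, the average of $g-\pi_0$ over $\widehat J$ is equivalent to $c_0(rw^*)^\beta/(\beta+1)=\sqrt{\pi_0t}/\beta$. By (4), the sampling error of $\widehat\pi_0$ is $O(\sqrt t\,N^\varepsilon/\sqrt{Nr})=o(\sqrt t)$. This proves part 1.

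*Part 2.* We may assume $\varepsilon<\eta\le1/6$. Monotonicity and Hölder's inequality give
$$b_N\le\int_0^{1/N}g^2+\frac{g(1/N)^2}N\le2\int_0^{1/N}g^2\le N^{-1+o(1)} .$$
Applying (3) to the first cell gives $b_N\ge c/N$. Comparison with the grid $\lfloor m^{1/3+\eta}\rfloor$ in (7) then yields $\widehat N\ge m^{1/3+\eta-o(1)}$. Hence $N^\varepsilon/m=o(t^{3/2})$ and $N\sqrt t\to\infty$.

Let $x^*$ maximise $\psi$. Take $I$ centred at $x^*$, of length $2\sqrt{tg(x^*)}/|g'(x^*)|$. The right side of (15) is $(\frac43\psi(x^*)+o(1))t^{3/2}$. In particular, $G(J^\circ)\ge c\sqrt t$ and $V(J^\circ)\le2tG(J^\circ)$.

Let $\bar g\ge\pi_0$ be the average of $g$ on $J^\circ$, and let $\Psi=\sup_{J^\circ}\psi$. By Chebyshev's inequality and monotonicity, $|g/\bar g-1|\le t^{1/4}$ on a subinterval of $J^\circ$ of relative length $1-o(1)$. On that subinterval, $|g'|\ge(1-o(1))\bar g^{3/2}/\Psi$. By (3),
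$$V(J^\circ)\ge(1-o(1))\frac{G(J^\circ)^3}{12\Psi^2}.$$
The maximum of $tv-v^3/(12\Psi^2)$ over $v\ge0$ is $\frac43\Psi t^{3/2}$. So (15) gives $\Psi\to\max\psi$.

As $|\widehat J|\to0$ and $\psi$ extends continuously to $[0,1]$, we get $\psi(\widehat x)\to\max\psi$. Thus $\widehat x$ stays in a compact subset of $(0,1)$. Since $|\widehat J|\ge c\sqrt t$, the last claim follows from (4). ∎

### 2.6 Consequence for the plug-in procedure

The plug-in procedure of [4, 9] rejects the p-values not exceeding $T=\sup\{x:\widehat\pi_0x\le\alpha\widehat G([0,x])\}$. A standard argument transfers the limits above to its false discovery rate (FDR).

**Corollary 2.2.** *Let $g$ be nonincreasing, and suppose that $\widehat\pi_0\to\pi_\infty$ with $\alpha<\pi_\infty<\alpha g(0+)$. Then the FDR tends to $\alpha\pi_0/\pi_\infty$.*

*Proof.* The concave function $\alpha G([0,x])-\pi_\infty x$ is positive near $0$ and negative at $1$. It has a unique zero $x_0\in(0,1)$, and $T\to x_0$ by the Glivenko–Cantelli theorem. The false discovery proportion then tends to $\pi_0x_0/G([0,x_0])=\alpha\pi_0/\pi_\infty$. It is bounded, so its mean converges too. ∎

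## 3 Examples and Discussion

### 3.1 Comparison with published simulations

The simulations of [4] use $f_1(x)=(s/\lambda^*)(1-x/\lambda^*)_+^{s-1}$, for which $\beta=s-1$. For $\lambda^*<1$ and $s=4$ or $6$, formula (10) gives errors of order $m^{-4/9}$ and $m^{-2/5}$. For $\lambda^*=1$ and any $s>2$, Theorem 2.4 gives order $m^{-1/3}$. In the latter case, the deterministic window $[1-m^{-1/(2\beta+1)},1]$ attains the smaller order $m^{-\beta/(2\beta+1)}$.

The table compares our leading terms at $m=1000$ with the biases reported in Tables 1 and 2 of the arXiv version of [4]. Biases are multiplied by 100, and their Monte Carlo standard errors are between 0.10 and 0.16. No constant is fitted.

| $\lambda^*$ | $s$ | $\pi_0$ | $N_m$ | Leading term | Reported, $p=1$ | Reported, $p=\widehat p$ |
|---|---|---|---|---|---|---|
| 0.2 | 4 | 0.9 | 28 | 0.42 | 0.46 | 0.39 |
| 0.4 | 6 | 0.9 | 18 | 0.86 | 0.61 | 0.56 |
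| 1 | 10 | 0.5 | 27 | 1.3 | 1.6 | 1.4 |
| 1 | 10 | 0.7 | 19 | 1.3 | 1.6 | 1.4 |
| 1 | 10 | 0.9 | 9 | 1.0 | 1.0 | 0.8 |
| 1 | 10 | 0.95 | 6 | 0.8 | 0.7 | 0.5 |

### 3.2 Two inconsistent cases

**A linear density.** In the same family, take $\lambda^*=1$ and $s=2$. The slope is constant, so $g^2/|g'|$ is largest at $0$. If $N_{\max}\ge cm^{1/3}$, Theorem 2.3 gives
$$\widehat\pi_0\to2-\pi_0=\max g .$$

**One-sided Gaussian tests.** Testing $\mathcal N(0,1)$ against $\mathcal N(\Delta,1)$, with $\Delta>0$, gives $f_1(x)=\exp(\Delta z-\Delta^2/2)$, where $z=\Phi^{-1}(1-x)$. Assumption (H) holds, $x|g'(x)|\to\infty$ as $x\to0$, and
$$\log\psi=\tfrac32\log g-\Delta z-z^2/2+\text{const}.$$
Part 2 of Theorem 2.4 therefore applies. Every maximiser of $\psi$ satisfies
$$z=\frac\Delta2\Big(1-\frac{3\pi_0}g\Big)>-\Delta .$$
Hence, for all $\Delta$ and $\pi_0$, as soon as $N_{\max}\ge m^{1/3+\eta}$,
$$\widehat\pi_0>\pi_0+(1-\pi_0)\exp(-3\Delta^2/2)\qquad\text{w.h.p.}$$

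The second derivative of $\log\psi$ in $z$ is at most $3\Delta^2/8-1$, so the maximiser is unique when $\Delta^2<8/3$. For $\Delta=1$ and $\pi_0=1/2$, the limit of $\widehat\pi_0$ is about $0.66$, and that of the FDR is about $0.76\,\alpha$.

### 3.3 Discussion

The wrong limits found here are all values of $g$, hence at least $\pi_0$. They make the plug-in procedure conservative. In the setting of Corollary 2.2, its limiting threshold falls below that of Benjamini and Hochberg whenever $\pi_\infty>1$.

The choice of $p$ does not remove the bias. The adaptive rule (P2) has the same leading terms as leave-one-out. A larger $p/m$ increases them, since $u_m$ is proportional to $\nu^{1/3}$ when $N_{\max}$ is not binding. The influential parameter is $N_{\max}$. Under (U) with polynomial contact, a logarithmic $N_{\max}$ gives the oracle variance, whereas a large one can lose the parametric rate.

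Our statements are pointwise in $g$, and we make no claim of efficiency over the whole model of [10]. The convergence in Theorem 2.3 may be very slow, because the wide column contains only about $(\log m)^{1/3}$ cells when $g'$ has no zero. Finally, (H) excludes densities with a polynomial singularity, such as the unequal-variance Gaussian mixtures simulated in [4].

## 4 Appendix

*Proof of Lemma 2.2.* Put $\zeta=\varepsilon/3$ and $\xi_k=\sqrt{m/N}(h_k-g_k)$. By (H) and Hölder's inequality, $\max_kg_k\le KN^{\zeta/2}$. We first show that, for every $q\ge2$, every large $N\le m$ and every deterministic vector $v$,
$$\Big\|\sum_kv_k\xi_k\Big\|_q+\Big\|\sum_kv_k(\xi_k^2-g_k)\Big\|_q\le K_qN^{\zeta/2}\|v\|_2 .\tag{16}$$

Suppose that the counts are independent Poisson variables. Their means $mg_k/N$ are at least $\pi_0$, so the variables $\xi_k/\sqrt{g_k}$ have mean $0$, variance $1$ and uniformly bounded moments of each order. The Marcinkiewicz–Zygmund inequality gives (16).

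For multinomial counts and large $N$, split the cells into two groups, each of mass at most $3/4$. On a group of mass $s$ containing $n$ observations, the likelihood ratio of the multinomial law to the Poisson law is
$$\frac{\mathbb P\big(\mathrm{Poisson}(m(1-s))=m-n\big)}{\mathbb P\big(\mathrm{Poisson}(m)=m\big)}\le K .$$
So (16) holds on each group, and hence for the whole sum.

Now apply Markov's inequality with $q\zeta\ge8$. Take a union bound over the at most $N^2$ grid intervals, and then over $N\ge n_m$. We obtain that w.h.p., for every $J$ with $j$ cells,
$$\Big|\sum_J\xi_k\Big|\le N^\zeta\sqrt j,\qquad\Big|\sum_J(\xi_k^2-g_k)\Big|\le N^\zeta\sqrt j,\qquad\sqrt{\frac mN}\,\Big|\sum_J(g_k-g_J)\xi_k\Big|\le N^\zeta\sqrt{D(J)} .$$
The first bound gives (4).

Next, we have the identity
$$W_a(J)-(\kappa-1)NG(J)+D_a(J)=\kappa\sqrt{\frac Nm}\sum_J\xi_k-\sum_J(\xi_k^2-g_k)-2\sqrt{\frac mN}\sum_J(g_k-a)\xi_k .$$
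The vector $(g_k-a)_{k\in J}$ is the orthogonal sum of $(g_k-g_J)_{k\in J}$ and a constant vector. Uniformly in $a$, the right side is therefore bounded in absolute value by
$$KN^\zeta\sqrt{j+D_a(J)}\le KN^{-\zeta}\big(j+D_a(J)\big)+KN^{3\zeta}.$$
Since $j\le NG(J)/\pi_0$ and $\kappa-1\to\nu$, this proves (5).

Finally, set
$$Z_m=-m\|g\|_2^2-2m\int g\,d(\widehat G-G),\qquad T_N=m\int(g-g^{(N)})\,d(\widehat G-G).$$
Expanding the squares gives
$$C_N=Z_m+mb_N+(\kappa-1)N-\sum_k(\xi_k^2-g_k)+2T_N .$$
The sum is $O(N^{1/2+\zeta})$. Splitting according to whether $g\le m^\zeta$, and using (H), we get
$$\int(g-g^{(N)})^2g\le m^\zeta b_N+\frac1m\int(g-g^{(N)})^2g^{1+1/\zeta}\le m^\zeta b_N+\frac Km .$$
Also $\int|g-g^{(N)}|^qg\le K_q$. For $q\ge2/\zeta$, Rosenthal's inequality yields $\|T_N\|_q\le K_qm^{\zeta/2}(1+\sqrt{mb_N})$. Taking $q$ large, we conclude that w.h.p., for all $N\le m$,
$$|T_N|\le m^\zeta\big(1+\sqrt{mb_N}\big)\le m^{-\zeta}\,mb_N+2m^{3\zeta}.$$
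This proves (6). ∎
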